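# Basis Mismatch without Separation: Sharp Grid Refinement Rates for Dense Line Spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grid-based line spectrum estimators replace the true frequencies by points of a DFT grid refined $R$ times. We determine the relative error that this causes when the $S$ true frequencies may be arbitrarily close and the selected grid atoms must serve for all gains. With $S$ grid atoms, the worst-case error has order $\min\{1,\,1/R+S/R^2\}$. The refinement needed for a fixed small error is therefore of order $\sqrt S$, where the previous bound was $S^2$. With $kS$ grid atoms, $k\ge2$, the dependence on $S$ disappears, and the error lies between $(c/R)^k$ and $(C/R)^k$. The upper bounds hold for every record length, and the lower bounds for sufficiently long records. We also show that the signal subspace is a Lipschitz function of the frequencies, measured in DFT bins, with optimal constant $(2+o(1))\log S$.

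## I. Introduction

Line spectrum estimation (LSE) recovers a few complex sinusoids from a finite record. It underlies array processing, radar and channel estimation. Many algorithms first restrict the frequencies to a grid, which makes the problem linear but introduces an error called basis mismatch [2].

For one sinusoid this error is well understood. The nearest point of an $R$-fold refined grid gives error $O(1/R)$. Interpolation from several neighbours converges exponentially, as in the nonuniform FFT [3]. Under a nondegeneracy condition, the Lasso on a fine grid represents each spike by two neighbouring atoms [4]. Adding the errors of single sinusoids gives a bound proportional to the sum of the absolute gains. In a dense cluster the atoms can almost cancel, so such a bound can exceed the signal by an arbitrary factor.

The DMRA algorithm of Han, Zeng, Li and Li [1] is designed for dense clusters. Its on-grid stage refines the DFT grid by a factor $R=2\gamma+1$ and prunes the atoms to a prescribed budget. The authors argue that a modest $\gamma$ is enough. Their one-dimensional experiments use $R=11$ and a budget of $2S$ or $2.5S$ atoms, whatever the cluster size. This suggests a question: *how do the refinement factor and the atom budget trade off when the frequencies are not separated?*

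The closest results come from Fourier-sparse interpolation. Chen, Kane, Price and Song [5, Lemma 8.5] showed that moving one frequency by $v$ changes the signal subspace by at most $S^{O(S^2)}|v|$. Cai, Chen, Shao and Wang [6, Lemma 3.1] improved this to $O(|v|)$. By moving the frequencies one at a time, they found that a refinement of order $S^2$ suffices for a fixed error. This is the best earlier bound that we know.

We move all frequencies together, and obtain the following results.

1. **Sensitivity of the Signal Subspace:** Moving every frequency by at most $v$ bins changes the subspace by at most $(2\log S+C)v$, whereas [6] gives $O(Sv)$. The constant $2$ is optimal.
2. **As Many Atoms as Sources:** With $S$ grid atoms, the worst-case mismatch has order $\min\{1,1/R+S/R^2\}$. The second term is the cost of pulling a cluster apart onto distinct grid points.
3. **Spare Atoms:** A fraction $(\log R)/R$ of spare atoms removes the second term. For such budgets $K$, the mismatch decays in $R$ with the exact exponent $\lfloor K/S\rfloor$.

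Several tools are borrowed. Relocating zeros of band-limited functions and counting them by Jensen's formula are classical in nonharmonic Fourier analysis [7]. Control through sums of displacements goes back to Avdonin [8]. Our grid selection uses the pool-adjacent-violators rule and error diffusion. The filter in Appendix D(c) is close to one used by Ostrovskii [9].

**Outline:** Section II defines the mismatch, and Section III describes how to select grid atoms. Section IV states the theorems, Section V gives their consequences, and Section VI concludes. The proofs are in the Appendix.

**Notation:** The record length is $M$. Frequencies are measured in DFT bins, so they lie in $\mathbb T_M=\mathbb R/M\mathbb Z$, and $|x-\lambda|$ is the distance on this circle. The atom of frequency $x$ is $\mathbf a(x)=[e^{-2\pi\mathrm i mx/M}]_{m=0}^{M-1}$. The refined grid is $\mathcal G_R=(R^{-1}\mathbb Z)/M\mathbb Z$, where $R$ is a positive integer. Norms are Euclidean or spectral, and logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line.

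## II. Problem Description

For a set $\Lambda$ of $S<M$ frequencies, let $A(\Lambda)$ be the matrix of its atoms, $V(\Lambda)$ its range, and $P_\Lambda$ the orthogonal projector onto $V(\Lambda)$.

**Definition 1 (Basis Mismatch).** The mismatch of $\Lambda'$ to $\Lambda$ is
$$
\delta(\Lambda,\Lambda')=\max_{\mathbf h\ne0}\min_{\mathbf h'}\frac{\|A(\Lambda)\mathbf h-A(\Lambda')\mathbf h'\|}{\|A(\Lambda)\mathbf h\|}=\|(I-P_{\Lambda'})P_\Lambda\|.
$$
For $S\le K<M$, the worst-case mismatch with $K$ grid atoms is
$$
\mathcal E(S,K,R)=\sup_{\#\Lambda=S}\ \min_{\Lambda'\subset\mathcal G_R,\ \#\Lambda'\le K}\delta(\Lambda,\Lambda').
$$

The quantity $\delta$ is at most $1$ and satisfies the triangle inequality. For sets of equal size it equals $\|P_\Lambda-P_{\Lambda'}\|$.

We work with orthogonal complements. Identify $\mathbf g\in\mathbb C^M$ with the polynomial
$$
G(x)=\mathbf a(x)^H\mathbf g=\sum_{m<M}g_mz^m,\qquad z=e^{2\pi\mathrm ix/M}.
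$$
Then $\|G\|^2:=M^{-1}\int_0^M|G|^2dx=\|\mathbf g\|^2$. Put $p_\Lambda(z)=\prod_j(z-e^{2\pi\mathrm i\lambda_j/M})$. The space $Z(\Lambda)=V(\Lambda)^\perp$ consists of the multiples of $p_\Lambda$ of degree below $M$. Taking adjoints gives
$$
\delta(\Lambda,\Lambda')=\max_{0\ne G\in Z(\Lambda')}\frac{\operatorname{dist}(G,Z(\Lambda))}{\|G\|}.\tag{1}
$$

This description also defines $Z$, $V$ and $P$ for lists with repeated frequencies, and it shows that $P_\Lambda$ depends smoothly on the list. Hence $\mathcal E$ is unchanged if repetitions are allowed in $\Lambda$. When $\Lambda$ is $0$ repeated $S$ times, $V(\Lambda)$ consists of the polynomial sequences of degree below $S$.

## III. A Grid Selection Method through Merging of Arcs

Nearest-point rounding can send a whole cluster to one atom. We instead group the frequencies into blocks and reserve an arc of the grid for each block.

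### A. Preprocessing: Blocks

Fix a width $w$ with $Sw<M$. Give each frequency a half-open arc of length $w$ centred on it. Whenever two arcs meet, replace them by one arc whose length is the sum of their lengths and whose centre is the length-weighted mean of their centres.

If the lengths are $\ell_1$ and $\ell_2$, the new centre is within $\ell_2/2$ of the first centre and within $\ell_1/2$ of the second. The new arc therefore contains both old arcs.

The process ends with disjoint arcs. We call the frequencies in one arc a *block*. A block of size $n$ has an arc of length $nw$, centred at the mean of the block.

### B. Stage 1: Spreading and Rounding

Let $w=2/R$. To *spread* a block of size $n$, cut its arc into $n$ equal pieces and move the frequencies to their midpoints. The displacements within the block sum to zero.

Let $\mu_1,\mu_2,\dots$ be all the spread points in cyclic order. To *round* them, choose $v_1,v_2,\dots$ successively so that
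$$
\mu_j+v_j\in\mathcal G_R,\qquad v_1+\dots+v_j\in\big[-\tfrac1{2R},\tfrac1{2R}\big).\tag{2}
$$
Then $|v_j|<1/R$. Each point stays in its own piece, so the rounded points are distinct.

### C. Stage 2: Filling

To *fill* a block with $m$ atoms, replace it by any $m$ grid points of its arc. Algorithm 1 combines the two stages according to the budget.

> **Algorithm 1: Grid Selection**
>
> **Input:** frequencies $\Lambda$, refinement $R\ge2$, budget $K$.
>
> **Output:** at most $K$ points of $\mathcal G_R$.
>
> 1. If $k=\lfloor K/S\rfloor\ge2$, take $w=k/R$ and fill each block of size $n$ with $kn$ atoms.
> 2. If $(1+R^{-1}\log R)S\le K<2S$, take $w=2/R$. Spread and round the blocks of size $n<R$. Fill each other block with $n+\lfloor nR^{-1}\log R\rfloor$ atoms.
> 3. Otherwise take $w=2/R$, and spread and round every block.

## IV. Theoretical Analysis

The analysis of Algorithm 1 rests on the fact that a polynomial of degree below $M$ is very small wherever its zeros are dense. The following lemma uses this to treat the zeros as if their density were bounded. For real $x$, put
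$$
s_j=|x-\lambda_j|,\qquad r_j=\frac M\pi\sin\frac{\pi s_j}M,\qquad\text{so that}\quad\frac2\pi s_j\le r_j\le s_j.
$$

**Lemma 1.** *For each $G\in Z(\Lambda)$ there is a function $G^*\ge|G|$ with $\|G^*\|\le C\|G\|$ such that the following hold at every $x$ with $G(x)\ne0$.*

*(i) For every $r>0$, we have $|G(x)|\prod_j\max(1,r/s_j)\le e^{2r}G^*(x)$.*

*(ii) There is $r_*=r_*(x)\ge0$ such that the $i$-th smallest of the numbers $d_j=\max(r_j,r_*)$ is at least $i/9$, and for every index set $\mathcal J$,*
$$
|G(x)|\prod_{j\in\mathcal J}r_j^{-1}\le G^*(x)\prod_{j\in\mathcal J}d_j^{-1}.
$$

*(iii) If a group $B$ of $m$ frequencies lies in an arc of length at most $m/18$, then $d_B:=\min_{j\in B}d_j\ge\frac12\max_{j\in B}d_j\ge m/18$.*

See Appendix A for the proof. Our first theorem concerns arbitrary displacements.

**Theorem 1.** *Let $L(M,S)$ be the least constant such that $\delta(\Lambda,\Lambda')\le L(M,S)\max_j|\lambda_j-\lambda_j'|$ for all lists of $S$ frequencies. For all $3\le S<M$,*
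$$
2\log S-4\log\log S-C\le L(M,S)\le2\log S+C.
$$

See Appendix B for the proof. Spreading can move frequencies by about $S/R$, so Theorem 1 alone would give an error of order $S\log S/R$. The displacements in Stage 1 cancel, and the true error is much smaller.

**Theorem 2.** *We have $\mathcal E(S,S,R)\le C(1/R+S/R^2)$. More precisely, case 3 of Algorithm 1 gives $\delta\le C(1/R+n_{\max}/R^2)$, where $n_{\max}$ is the largest block size. Conversely, if $M\ge24S$, then*
$$
\mathcal E(S,S,R)\ge c\min\Big\{1,\ \frac1R+\frac S{R^2}\Big\}.
$$

See Appendix C for the proof. The last theorem shows what spare atoms achieve.

**Theorem 3.** *Let $k=\lfloor K/S\rfloor$.*

*(a) If $K\ge(1+R^{-1}\log R)S$, then $\mathcal E(S,K,R)\le(C/R)^k$.*

*(b) If $M\ge CK\log(2S)$, then $\mathcal E(S,K,R)\ge\frac12(16eR)^{-k}$.*

*(c) For every $R\ge2$, we have $\mathcal E(S,K,R)\le Ce^{-k/12}$.*

Part (c) covers the small values of $R$ for which (a) gives no information. See Appendix D for the proof.

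## V. Consequences for Grid Design

**Refinement Factor.** Table I lists the refinement that guarantees a small relative error $\varepsilon$. The first two rows come from adding up the one-frequency bounds of [5] and [6]. The last two are also necessary for long records.

*Table I: Refinement for relative error $\varepsilon$*

| Source | Grid atoms | Refinement $R$ |
|---|---|---|
| Chen et al. [5] | $S$ | $S^{O(S^2)}/\varepsilon$ |
| Cai et al. [6] | $S$ | $O(S^2/\varepsilon)$ |
| Theorem 2 | $S$ | $\Theta\big(1/\varepsilon+\sqrt{S/\varepsilon}\big)$ |
| Theorem 3 | $kS$, $k\ge2$ | $\Theta(\varepsilon^{-1/k})$ |

References [5] and [6] work in continuous time, and the upper bounds in Theorems 1, 2 and 3(a) hold there too. Indeed, for fixed real frequencies the output of Algorithm 1 does not depend on $M$ once $M$ is large. The normalized Gram matrices then converge to those in $L^2[0,1]$.

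**Atom Budget.** For every $R\ge2$ and $\varepsilon\le1/4$, Theorem 3 shows that the least budget guaranteeing error $\varepsilon$ for all $M$ has order $S\big(1+\log(1/\varepsilon)/\log R\big)$.

**Enforced Separation.** Assumption 1 of [1] imposes a minimum distance between the fitted frequencies. The two arguments for the term $S/R^2$ in Appendix C use only the spacing of the points. They show that, for $S\ge2$, $M\ge24S$ and $\tau\le1$, forcing $S$ frequencies to be $\tau$ bins apart has a worst-case cost of order $\min(1,S\tau^2)$.

**The On-Grid Stage of DMRA.** Let $\mathbf y$ be any noiseless signal with $S$ sources. Some $2S$ grid atoms fit it to within $C\|\mathbf y\|/R^2$. With that budget, $R$ can be chosen from the signal-to-noise ratio alone, without regard to the number of sources or their separation.

## VI. Conclusion

Dense clusters make basis mismatch grow with the number of sources only when the atom budget is nearly tight. With $S$ atoms, the refinement must grow like $\sqrt S$. With $2S$ atoms, a fixed refinement serves every spectrum.

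The results have three limits. First, for $S<K<(1+R^{-1}\log R)S$ we only have the bounds $c/R$ and $C(1/R+S/R^2)$, which match when $S\le R$. Second, the lower bounds concern atoms that serve for all gains, and a single signal may admit a better choice. Third, Algorithm 1 uses the true frequencies and its constants are not optimized. It shows that good atoms exist, but not that a particular estimator finds them.

## Appendix

### A. Proof of Lemma 1 and Two Auxiliary Lemmas

(i) The entire function $\tilde G(w)=e^{-\pi\mathrm i(M-1)w/M}G(w)$ has frequencies in $(-\pi,\pi)$. Let $U$ be the Poisson integral of $|G|$ in the upper half-plane. Since $e^{\pm\pi\mathrm iw}\tilde G(w)$ is bounded and analytic in the corresponding half-plane,
$$
|\tilde G(u+\mathrm iy)|\le e^{\pi|y|}U(u+\mathrm i|y|).
$$
Comparing Poisson kernels gives $U(x+re^{\mathrm i\phi})\le2U(x+\mathrm ir)/\sin\phi$ for $0<\phi<\pi$. The means of $\pi r|\sin\phi|$ and $\log(2/|\sin\phi|)$ over the circle are $2r$ and $\log4$.

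Jensen's formula on $|w-x|=r$ now gives (i) with $G^*(x)=4\sup_{r>0}U(x+\mathrm ir)$. The Hardy–Littlewood maximal theorem on the circle gives $\|G^*\|\le C\|G\|$.

(ii) Order the $r_j$ increasingly. Let $m$ be the largest index with $r_m<m/9$, or $0$ if there is none, and put $r_*=m/9$. Then $d_j=r_*$ for $j\le m$, and $d_j=r_j$ for $j>m$. In both cases $d_j\ge j/9$.

If $m>0$, apply (i) with $r=\pi er_*/2$. Since $\pi e<9$,
$$
|G(x)|\,e^m\prod_j\frac{d_j}{r_j}\le e^{\pi em/9}G^*(x)\le e^mG^*(x).
$$
This also holds for $m=0$. Every factor $d_j/r_j$ is at least $1$, so any of them may be dropped.

(iii) By (ii), $\max_Bd_j\ge m/9$. The $d_j$ with $j\in B$ differ by at most $m/18$. ∎

Put $\kappa(x)=\frac\pi M\cot\frac{\pi x}M$. We will use
$$
|\kappa(x-\lambda_j)|\le\frac1{s_j},\qquad|\kappa(x-\lambda_j)-\kappa(x-\lambda_i)|\le\frac{|\lambda_i-\lambda_j|}{r_ir_j}.\tag{3}
$$

**Lemma 2.** *Let the frequencies move with velocities $v_j$, and put $H(x)=\sum_jv_j\kappa(x-\lambda_j)$. At each instant,*
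$$
\|\dot P_\Lambda\|=\max_{0\neq G\in Z(\Lambda)}\frac{\operatorname{dist}(GH,Z(\Lambda))}{\|G\|}\le\max_{0\neq G\in Z(\Lambda)}\frac{\|GH\|}{\|G\|}.
$$

*Proof.* Write $G=Q(z)\prod_j(ze^{-\pi\mathrm i\lambda_j/M}-e^{\pi\mathrm i\lambda_j/M})$ and keep $Q$ fixed. Then $\dot G=-GH$. Differentiating $P_\Lambda G=0$ gives $\dot P_\Lambda G=P_\Lambda(GH)$. The matrix $\dot P_\Lambda$ is Hermitian and maps each of $V(\Lambda)$ and $Z(\Lambda)$ into the other. Its norm is therefore attained on $Z(\Lambda)$. ∎

Continue $\mathbf y\in V(\Lambda)$ to all $m\ge0$ as the same exponential polynomial, and put
$$
\Phi_{\mathbf y}=\sum_{m\ge0}y_mz^m,\qquad\Psi_{\mathbf y}=\sum_{m\ge0}y_{m+M}z^m.
$$
These are rational functions with denominator $p_\Lambda$ that vanish at infinity. The polynomial identified with $\mathbf y$ is $Y=\Phi_{\mathbf y}-z^M\Psi_{\mathbf y}$.

**Lemma 3.** *Let $W$ be a multiple of $p_\Lambda$ of degree at most $M$, with $|W|\le1$ on $|z|=1$. Then $W\Phi_{\mathbf y}$ and $W\Psi_{\mathbf y}$ are polynomials of degree below $M$ and norm at most $\|\mathbf y\|$.*

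*Proof.* The degree claim follows from the description above. Hence the two terms of $WY=W\Phi_{\mathbf y}-z^MW\Psi_{\mathbf y}$ are orthogonal. Finally, $\|WY\|\le\|\mathbf y\|$. ∎

### B. Proof of Theorem 1

*Upper bound.* Fix $G\in Z(\Lambda)$ and $x$ with $G(x)\ne0$. Put $a=\log(G^*(x)/|G(x)|)$ and $N(r)=\sum_j\log^+(r/s_j)$. Lemma 1(i) says that $N(r)\le2r+a$. For $r\ge S$ we also have $N(r)\le2S+a+S\log(r/S)$. Since $\int_0^\infty\log^+(r/s)\,r^{-2}dr=1/s$,
$$
\sum_{s_j\ge1}\frac1{s_j}\le\int_1^\infty\frac{N(r)}{r^2}\,dr\le2\log S+3+a.
$$
A sum of numbers that are at least $2$ is at most their product. Hence $\sum_{s_j<1}2/s_j\le e^{N(2)}\le e^{4+a}$. Together these give
$$
|G|\sum_js_j^{-1}\le2\log S\,|G|+CG^*.
$$
By (3), $\|GH\|\le(2\log S+C)\max_j|v_j|\,\|G\|$. Integrating Lemma 2 along the straight path from $\Lambda$ to $\Lambda'$ proves the bound.

*Lower bound.* We may assume that $S$ is large. The example is a run of integers with a few holes. Put
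$$
J=\lceil\log S\rceil,\qquad D=\lfloor S/(8J)\rfloor,\qquad u_x=\tan(\pi x/M).
$$
The holes are $iD$ for $0\le i\le J$. Put $t_i=u_{iD}$ and $Q(u)=\prod_i(u-t_i)$. Define weights $w_i$, a polynomial $B$ and a number $\sigma$ by
$$
w_i=\Big(\frac{1+t_i^2}{|Q'(t_i)|}\Big)^{1/2},\qquad\frac{B(u)}{Q(u)}=\sum_i\frac{w_i}{u-t_i},\qquad\sigma=\sum_i\frac1{|Q'(t_i)|}.
$$
Then $B(t_i)=w_iQ'(t_i)$. The polynomial $B$ has $J$ simple zeros $u_{\alpha_1},\dots,u_{\alpha_J}$, one between each pair of consecutive $t_i$. After an arbitrarily small change of the $w_i$, no $\alpha_l$ is an integer. The estimates below are continuous in the $w_i$, so we may assume this.

Let $\Lambda$ consist of $\alpha_1,\dots,\alpha_J$ and the integers from $-\lfloor S/2\rfloor$ to $\lceil S/2\rceil$ other than the holes. It has $S$ elements.

Let $F$ be a polynomial of degree below $M$. By Lagrange interpolation at the $M$-th roots of unity,
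$$
F(\alpha_l)=0\iff\sum_{n\bmod M}\frac{F(n)(1+\mathrm iu_n)}{u_{\alpha_l}-u_n}=0.\tag{4}
$$
Here and below, a term with $n=M/2$ is read as a limit.

Define $G$ by $G(iD)=w_i/(1+\mathrm it_i)$ and $G(n)=0$ at the other integers modulo $M$. By (4), $G\in Z(\Lambda)$. Also $\sum_n|G(n)|^2=\sigma$. By (4) and the partial fraction expansion of $1/B$, the functional
$$
\mathcal L(F)=\sum_{n\bmod M,\ n\notin\Lambda}\frac{F(n)(1+\mathrm iu_n)}{B(u_n)}
$$
vanishes on $Z(\Lambda)$. The squared moduli of its coefficients at the holes sum to $\sigma$.

The remaining coefficients have $S/2<|n|\le M/2$. There $|u_n|\ge4t_J$, by convexity of the tangent. The leading coefficient of $B$ is at least $\sqrt\sigma$, so
$$
|B(u_n)|\ge\tfrac34\sqrt\sigma\,|u_n|(3t_J)^{J-1}.
$$
We also have $\sigma\ge t_J^{-J}$ and $t_J\le S/(2M)$. The squared moduli of the remaining coefficients therefore sum to at most
$$
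16\sigma9^{-J}t_J^2\sum_{S/2<|n|\le M/2}\frac1{\sin^2(\pi n/M)}\le8\sigma S9^{-J}\le\frac{8\sigma}S.
$$

For $1\le m<D/2$, give the frequency $iD\mp m$ the velocity $\pm\operatorname{sgn}Q'(t_i)$. Keep all other frequencies fixed. Since $\kappa(m)\ge1/m-Cm/M^2$ in this range,
$$
\operatorname{sgn}Q'(t_i)\,H(iD)\ge2\sum_{m<D/2}\kappa(m)-2\sum_{D/2<m\le(J+1)D}\frac1m\ge2\log\frac DJ-C.
$$
Among the integers outside $\Lambda$, the product $GH$ can be nonzero only at the holes. Hence
$$
\mathcal L(GH)=\sum_i\frac{H(iD)}{Q'(t_i)}\ge\sigma\Big(2\log\frac DJ-C\Big).
$$
Since $\sum_n|F(n)|^2=M\|F\|^2$, Lemma 2 gives
$$
L(M,S)\ge\|\dot P_\Lambda\|\ge\frac{2\log(D/J)-C}{\sqrt{1+8/S}}\ge2\log S-4\log\log S-C.\qquad∎
$$

### C. Proof of Theorem 2

*Upper bound.* We may assume $R\ge36$. We apply Lemma 2 to each of the two straight motions of Stage 1.

During spreading, a block $B$ of size $n$ stays in its arc, whose length is $\ell=2n/R\le n/18$. Its velocities sum to zero and are at most $\ell$ in modulus. For any fixed $i\in B$, its contribution to $H$ is therefore
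$$
H_B=\sum_{j\in B\setminus\{i\}}v_j\big(\kappa(x-\lambda_j)-\kappa(x-\lambda_i)\big).
$$
By (3) and Lemma 1(ii),
$$
|GH_B|\le G^*\frac{n\ell^2}{d_B^2}=\frac{4G^*}{R^2}\sum_{j\in B}\Big(\frac n{d_B}\Big)^2.
$$
If $j\in B$ and $d_j$ is the $l$-th smallest overall, Lemma 1 gives $n/d_B\le18\min(1,n_{\max}/l)$. Summing over all blocks gives $|GH|\le CG^*n_{\max}/R^2$. Spreading thus costs at most $Cn_{\max}/R^2$.

During rounding, the points keep their cyclic order. The sequence $\kappa(x-\lambda_j)$ then consists of at most two monotone runs, so its total variation is at most $6/\min_jr_j$. Summation by parts and (2) give $|H|\le7/(2R\min_jr_j)$. By Lemma 1(ii), $|GH|\le CG^*/R$. Rounding thus costs at most $C/R$.

Both estimates remain valid if some blocks are kept fixed, with $n_{\max}$ the size of the largest moving block.

*Lower bound of order $1/R$.* In both lower bounds we may assume $\#\Lambda'=S$, since otherwise $\delta=1$.

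The vectors $\mathbf a(n+\frac1{2R})/\sqrt M$ form an orthonormal basis. Let $\Lambda$ consist of the basis frequencies with $n=0,2,\dots,2S-2$. Any $x\in\Lambda'$ lies between two consecutive basis frequencies, and one of them is not in $\Lambda$. The inner product of $\mathbf a(x)/\sqrt M$ with that basis vector has modulus at least $\sin(\frac\pi{2R})/\pi$. Hence $\delta(\Lambda,\Lambda')=\delta(\Lambda',\Lambda)\ge1/(\pi R)$.

*Lower bound of order $\min(1,S/R^2)$.* We may assume $S\ge2$. Let $\Lambda$ be $0$ repeated $S$ times, and suppose that $\varepsilon=\delta(\Lambda,\Lambda')\le1/2$. We show that $p_{\Lambda'}/p_\Lambda$ is nearly constant on a long arc, and that this limits the spread of $\Lambda'$.

**Step 1: A determinant that recovers the frequencies.** Put $N=S+2$, and let $\Pi$ be the space of polynomial sequences of degree below $N$. For $\mathbf g_1,\mathbf g_2\in\Pi$, define
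$$
\mathcal W(\mathbf g_1,\mathbf g_2)=\Phi_{\mathbf g_1}\Psi_{\mathbf g_2}-\Phi_{\mathbf g_2}\Psi_{\mathbf g_1}=G_1\Psi_{\mathbf g_2}-G_2\Psi_{\mathbf g_1}.
$$
The second expression shows that $(1-z)^N\mathcal W$ is a polynomial, divisible by every common divisor of $G_1$ and $G_2$. The first shows that its degree is at most $S$. Thus, for any list $\Gamma$ of $S$ frequencies,
$$
\mathbf g_1,\mathbf g_2\in\Pi\cap Z(\Gamma)\quad\Longrightarrow\quad\mathcal W(\mathbf g_1,\mathbf g_2)=\text{const}\cdot\frac{p_\Gamma(z)}{(1-z)^{S+2}}.\tag{5}
$$

**Step 2: The determinant is bounded on an arc.** Write $z=e^{\mathrm i\theta}$ and $u=\cot(\theta/2)$. Put $L=\lfloor M/(4N)\rfloor\ge2$ and $U=L/2\ge M/(48S)$. Define
$$
f=1-\Big(\frac{\sin(L\theta/2)}{L\sin(\theta/2)}\Big)^2,\qquad W=z^{2NL}\sum_{i=N}^{2N}\binom{2N}if^i(1-f)^{2N-i}.
$$
Then $W$ is a polynomial of degree at most $M$, divisible by $(1-z)^N$, with $|W|\le1$ on the circle. For $|u|\le U$ we have $f\ge1/2$, and hence $|W|\ge1/2$. Lemma 3 and the Cauchy–Schwarz inequality give
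$$
\int_{|u|\le U}|\mathcal W(\mathbf g_1,\mathbf g_2)|\,d\theta\le C\|\mathbf g_1\|\|\mathbf g_2\|.\tag{6}
$$

**Step 3: Comparison of two determinants.** Let $Q_n(m)={}_3F_2(-n,n+1,-m;1,1-M;1)$ be the discrete Chebyshev polynomials, and put $\pi_n=\prod_{i=1}^n\frac{M+i}{M-i}$. They are orthogonal on $\{0,\dots,M-1\}$, with $Q_n(0)=1$ and squared norm $M\pi_n/(2n+1)$ [10, §9.5]. Reflection symmetry and the Chu–Vandermonde identity give $Q_n(M)=(-1)^nQ_n(-1)=(-1)^n\pi_n$.

Let $\mathbf g_1,\mathbf g_2$ be $Q_S,Q_{S+1}$ scaled to unit norm. They lie in $Z(\Lambda)$, so (5) gives $\mathcal W(\mathbf g_1,\mathbf g_2)=c_0/(1-z)^2$. Evaluating at $z=0$,
$$
|c_0|=\frac{\sqrt{(2S+1)(2S+3)}}M\cdot\frac{\pi_S+\pi_{S+1}}{\sqrt{\pi_S\pi_{S+1}}}\ge\frac{4S}M.
$$

We have $\|P_{\Lambda'}\mathbf g_i\|\le\varepsilon$. The map $P_{\Lambda'}:V(\Lambda)\to V(\Lambda')$ has an inverse of norm at most $2$. So there are $\mathbf g_i'\in(\mathbf g_i+V(\Lambda))\cap Z(\Lambda')$ with $\|\mathbf g_i'-\mathbf g_i\|\le2\varepsilon$.

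Let $\theta_j=2\pi\lambda_j'/M\in(-\pi,\pi]$. By (5),
$$
q(u):=\frac{\mathcal W(\mathbf g_1',\mathbf g_2')}{\mathcal W(\mathbf g_1,\mathbf g_2)}=\text{const}\cdot\prod_j\Big(\cos\frac{\theta_j}2-u\sin\frac{\theta_j}2\Big).
$$
Note that $d\theta/|1-z|^2=|du|/2$. Bilinearity and (6) now give
$$
\int_{-U}^U|q-1|\,du\le\frac{C\varepsilon}{|c_0|}\le C\varepsilon U.\tag{7}
$$

**Step 4: The zeros of $q$ are real.** If $q\equiv0$, then (7) gives $\varepsilon\ge c$. Otherwise put $\varphi=\log|q|$. Away from the zeros,
$$
-\varphi''(u)=\sum_{\theta_j\ne0}\big(u-\cot(\theta_j/2)\big)^{-2}.
$$
If $q$ has no zero inside an interval $I$ and $-\varphi''\ge\mu$ there, then
$$
\int_I|q-1|\,du\ge c|I|\min(1,\mu|I|^2).\tag{8}
$$
To see this, let $h=|I|/3$ and let $u$ lie in the middle third of $I$. Then $2\varphi(u)-\varphi(u-h)-\varphi(u+h)\ge\mu h^2$. At one of these three points $|\varphi|\ge\mu h^2/4$, and so $|q-1|\ge1-e^{-\mu h^2/4}$ there. Integrating in $u$ proves (8).

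Suppose that $q$ has a zero in $[-U,U]$, and cut this interval at the zeros. On each piece $I$, (8) applies with $\mu=|I|^{-2}$. Then (7) gives $\varepsilon\ge c$.

If there is no such zero, then throughout $[-U,U]$,
$$
-\varphi''\ge\frac14\sum_j\tan^2\frac{\theta_j}2\ge\frac1{16}\sum_j\theta_j^2\ge\frac1{16}\Big(\frac{2\pi}{RM}\Big)^2\frac{S^3-S}{12}.
$$
The last step holds because the $\theta_j$ are at least $2\pi/(RM)$ apart. Since $U\ge M/(48S)$, (7) and (8) give $\varepsilon\ge c\min(1,S/R^2)$. ∎

### D. Proof of Theorem 3

We first bound the cost of filling.

**Lemma 4.** *Let $\Lambda'$, with $\#\Lambda'<M$, arise from $\Lambda$ by replacing some disjoint groups of frequencies. Suppose that each group of $n$ frequencies is replaced by $m$ frequencies, where the old and new ones lie in a common arc of length at most $2m/R$. Put $q=m-n+1$. If every group satisfies $q\ge k\ge2$ and $m\le\beta q$, for real numbers $k$ and $\beta\ge1$, then $\delta(\Lambda,\Lambda')\le C\beta(C\beta/R)^k$.*

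*Proof.* We may assume that $\eta:=36e^2\beta/R\le1/2$. Let $G\in Z(\Lambda')$, and apply Lemma 1 to $\Lambda'$. In the variable $\zeta=Mz/(2\pi)$ we have $r_j=|\zeta-\zeta_j|$.

For a new group $B$, put $p_B=\prod_{j\in B}(\zeta-\zeta_j)$. Let $T_B$ be the Hermite interpolant of $p_B$, of degree below $n$, at the $n$ old points. Then
$$
G_1=G\prod_B(1-T_B/p_B)\in Z(\Lambda).
$$

Put $\ell=2m/R$. By the Hermite–Genocchi formula, a divided difference of $p_B$ of order $i$ at the old points has modulus at most $\binom mi\ell^{m-i}$. Every old point is within $d_B+\ell$ of $\zeta$. By Lemma 1(iii), $\tau:=\ell/d_B\le36/R$. Newton's formula therefore gives
$$
\epsilon_B:=\frac{|T_B(\zeta)|}{\prod_{j\in B}d_j}\le\sum_{s=q}^m\binom ms\tau^s(1+\tau)^{m-s}\le\binom mq\tau^q(1+2\tau)^m\le(e^2\beta\tau)^q.
$$
Here we used $\binom ms\le\binom mq\binom{m-q}{s-q}$, $\binom mq\le(e\beta)^q$ and $2\tau m\le q$.

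Since $q\ge2$, $m\le18d_B$ and $m\le\beta q\le\beta2^q$,
$$
\epsilon_B\le\eta^q\Big(\frac m{18d_B}\Big)^2\le\beta(2\eta)^k\frac m{(18d_B)^2}.
$$
By Lemma 1, $\sum_Bm/d_B^2\le4\sum_jd_j^{-2}\le18^2\pi^2/6$. Hence $\sum_B\epsilon_B\le2\beta(2\eta)^k$.

If this bound exceeds $1$, the lemma is trivial. Otherwise, expand the product defining $G_1$ and apply Lemma 1(ii) to each term:
$$
|G_1-G|\le G^*\Big(\prod_B(1+\epsilon_B)-1\Big)\le4\beta(2\eta)^kG^*.
$$
The lemma follows from (1). ∎

**(a)** We may assume that $R$ exceeds a large absolute constant. In case 1 of Algorithm 1, $m=kn$ and $q=(k-1)n+1\ge k$. Lemma 4 applies with $\beta=2$ and gives $(C/R)^k$.

In case 2, we must prove the bound $C/R$. The blocks that are spread and rounded have size below $R$, so by Appendix C they cost at most $C/R$. The other blocks satisfy $q\ge nR^{-1}\log R\ge\log R$ and $m\le2n\le(2R/\log R)q$. By Lemma 4, filling them costs at most $CR(C/\log R)^{\log R}\le C/R$.

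**(b)** Cut $\mathbb T_M$ into $S$ equal cells. In cell $j$, choose $\lambda_j$ halfway between adjacent grid points and within $1/2$ of the cell's centre. Suppose that $\Lambda'$ has $n_j$ points in cell $j$, so that $\sum_jn_j<(k+1)S$.

The set $\mathcal J=\{j:n_j\le k\}$ is nonempty, and $\sum_i(n_i-k-1)_+\le(k+1)\#\mathcal J$. Let $|i-j|$ denote cyclic distance, so that $\sum_{i\ne j}|i-j|^{-1}\le2(1+\log S)$. Averaging over $\mathcal J$, we find $j\in\mathcal J$ with
$$
\sum_{i\ne j}\frac{n_i}{|i-j|}\le4(k+1)(1+\log S).\tag{9}
$$

We now build $G\in Z(\Lambda')$ that is not too small at $\lambda_j$. Use the angle $\theta=2\pi(x-\lambda_j)/M$. To a point of $\Lambda'$ at angle $\vartheta\in(-\pi,\pi]$ and an even integer $t\geq 2$, assign the factor
$$
f(\theta)=\begin{cases}\mathsf T_t\Big(\dfrac{\sin(\pi/(2t))}{\sin(\vartheta/2)}\sin\dfrac\theta2\Big),&t|\vartheta|\ge\pi,\\[2mm]\sin\dfrac{t(\theta-\vartheta)}2,&t|\vartheta|<\pi,\end{cases}
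$$
where $\mathsf T_t$ is the Chebyshev polynomial. This is a trigonometric polynomial of degree $t/2$. It satisfies $|f|\le1$, $f(\vartheta)=0$ and $|f(0)|\ge\min(1,t|\vartheta|/\pi)$.

A point in cell $i\ne j$ has $|\vartheta|\ge\pi|i-j|/(2S)$. Give it the least even $t\ge\pi/|\vartheta|$, so that $|f(0)|=1$. By (9) and the hypothesis on $M$, these values of $t$ sum to at most $M/4$.

Give each point in cell $j$ the value $t=2\lfloor M/(8k)\rfloor\ge M/(8k)$. These values also sum to at most $M/4$. The $l$-th nearest such point is at least $l/(4R)$ bins from $\lambda_j$, so its factor has $|f(0)|\ge l/(16kR)$.

The product of all factors therefore has modulus at least $k!/(16kR)^k\ge(16eR)^{-k}$ at $\theta=0$. Multiply it by $\sum_{0\le m<M'}e^{\mathrm im\theta}$, where $M'=\lfloor M/2\rfloor$, and by a suitable power of $z$. This gives $G\in Z(\Lambda')$ with $\|G\|\le\sqrt{M'}$ and $|G(\lambda_j)|\ge M'(16eR)^{-k}$. Hence
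$$
\delta(\Lambda,\Lambda')\ge\frac{|G(\lambda_j)|}{\sqrt M\,\|G\|}\ge\tfrac12(16eR)^{-k}.
$$

**(c)** Put $t=\lfloor K/(12S)\rfloor$. We may assume that $t$ exceeds a large absolute constant and that the frequencies in $\Lambda$ are distinct.

*Choice of atoms.* The function $\rho(x)=\|P_\Lambda\mathbf a(x)\|^2/M$ takes values in $[0,1]$, equals $1$ on $\Lambda$, and has integral $S$ over $\mathbb T_M$. By the Fejér–Riesz theorem, $1-\rho=|W|^2$ for a polynomial $W$ that satisfies the hypotheses of Lemma 3.

Call a bin $[n,n+1)$ *occupied* if it meets $\Lambda$ or if $\rho>3/4$ throughout it. At most $3S<M$ bins are occupied. They form maximal runs, of lengths $\ell_b$. The bin following run $b$ contains a point $x_b$ with $|W(x_b)|\ge1/2$, and the run lies within $2\ell_b$ of $x_b$.

Let $\Lambda'$ consist of $n$ and $n+1/R$ for every bin $[n,n+1)$ contained in some interval $[x_b-t\ell_b,x_b+t\ell_b]$. Then $\#\Lambda'\le12tS\le K$.

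*Contours.* We use the minimum modulus theorem [11, Ch. I, Thm. 11] in the following form. If $f$ is holomorphic on $|w|\le2e\varrho$, with $f(0)=1$ and $|f|\le e^a$, then $|f|\ge e^{-Ca}$ on $|w|\le\varrho$ outside discs whose radii sum to at most $\varrho/8$.

As a function of the complex frequency $w$, the polynomial $W$ satisfies $|W(w)|\le e^{2\pi|\operatorname{Im}w|}$. Taking $\varrho=6\ell_b$, we obtain a circle $\Gamma_b$ about $x_b$, of radius between $3\ell_b$ and $6\ell_b$, on which $|W|\ge e^{-C\ell_b}$.

For a polynomial $F$ of degree below $M$, put $F_b=\sup_{x\in\mathbb R}|F(x)|/|x-x_b+\mathrm i|$, and define $\tilde F$ as in Appendix A. Then
$$
|\tilde F(w)|\le e^{\pi|\operatorname{Im}w|}(1+|w-x_b|)F_b,\qquad\sum_bF_b^2\le C\sum_{n=0}^{M-1}\max_{[n,n+1]}|F|^2\le CM\|F\|^2.\tag{10}
$$
The first inequality is the Phragmén–Lindelöf principle in each half-plane. The second holds because the $x_b$ lie in distinct bins. The third follows from $\max_{[n,n+1]}|F|^2\le\int_n^{n+1}(|F|^2+2|FF'|)$ and $\|F'\|\le2\pi\|F\|$.

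*Estimate.* Let $G\in Z(\Lambda')$ and $w\in\Gamma_b$. For $7\ell_b\le s\le t\ell_b$, the disc of radius $s$ about $w$ contains at least $4(s-7\ell_b)$ zeros of $G$. Jensen's formula with radius $t\ell_b$, together with (10), gives
$$
|G(w)|\le\exp(2t\ell_b-4t\ell_b+C\ell_b\log t)\,G_b.
$$
Let $\mathbf y\in V(\Lambda)$ and $F=W\Phi_{\mathbf y}$. Lemma 3 gives $\|F\|\le\|\mathbf y\|$, and (10) gives $|\Phi_{\mathbf y}|\le e^{C\ell_b}F_b$ on $\Gamma_b$.

On the cylinder $\mathbb C/M\mathbb Z$, let $\Omega$ be the union of the discs bounded by the $\Gamma_b$. It contains $\Lambda$, and its boundary lies in $\bigcup_b\Gamma_b$. If $\mathbf y=\sum_jh_j\mathbf a(\lambda_j)$, then $\Phi_{\mathbf y}$ has residue $-Mh_j/(2\pi\mathrm i)$ at $\lambda_j$. The residue theorem and (10) give
$$
|\mathbf g^H\mathbf y|=\frac1M\Big|\oint_{\partial\Omega}\overline{G(\bar w)}\,\Phi_{\mathbf y}(w)\,dw\Big|\le\frac1M\sum_be^{-t\ell_b}G_bF_b\le Ce^{-t}\|\mathbf g\|\|\mathbf y\|.
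$$
By (1), $\delta(\Lambda,\Lambda')\le Ce^{-t}\le Ce^{-k/12}$. ∎
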